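# Sharp Noise Thresholds for Scale Selection by Local Best-fit Flats

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local best-fit flats method chooses the radius of a neighborhood as the first local minimum of Jones' $\beta_2$ number. For $K$ tubes around $d$-flats in $\mathbb R^D$, Zhang, Szlam, Wang and Lerman proved that this radius is within 9% of the optimal one when the relative noise level is at most of order $50^{-d/4}K^{-1/2}$. We determine the correct dependence on each of $K$ and $d$. In every fixed ambient dimension the tolerated noise level is of order exactly $1/\log K$. As $d\to\infty$ it is $(6.316\ldots+o(1))^{-d/4}$, uniformly in $D$ and in $K\le 2^{d^2/2}$. We also give a guarantee with explicit constants, which contains the earlier one and controls the purity of the selected neighborhood and the accuracy of its best-fit flat.

## 1 Introduction

Trajectories of features on rigid objects, and images of faces under varying light, lie near unions of affine subspaces, or flats. Hybrid linear modeling asks for these flats and for the corresponding partition of the data [11]. We consider $K$ flats of a common dimension $d$ in $\mathbb R^D$.

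Local methods estimate the flat through a point by principal component analysis (PCA) of a neighborhood. The neighborhood should be wide compared with the noise and should contain little of the other clusters. Zhang, Szlam, Wang and Lerman [1] choose it by enlarging a ball until its $\beta_2$ number [3, 4, 5] stops decreasing. Their main theorem, recalled in Section 2.1, justifies this rule when the relative noise level $\varepsilon$ is at most of order $50^{-d/4}K^{-1/2}$. Their conference paper [2, Theorem 2.1] places an approximate local minimum, defined up to comparability constants, at relative distance about $\varepsilon^{\min(1,4/d)}$ from the optimal radius. The exponent $4/d$ is thus due to them, but that statement does not quantify the role of $K$.

Later work addresses related questions. Little, Maggioni and Rosasco [6] and Kaslovsky and Meyer [7] study the scales at which local PCA overcomes noise and curvature. Arias-Castro, Lerman and Zhang [8] analyze local PCA for two intersecting manifolds, with the radius given as input. Sparse subspace clustering has noise guarantees [9, 10], which depend logarithmically on $K$ when the subspaces are random [10]. None of these results concerns the first local minimum of $\beta_2$, for which we know of no guarantee beyond [1, 2].

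Our contributions hold in the model of [1], with no assumption on the arrangement of the flats.

- We bound the relative error of the selected radius by $C_D(\varepsilon^{4/d}+\varepsilon\log K)$. The number of flats may therefore be exponential in $1/\varepsilon$, rather than quadratic.
- We give a second bound with numerical constants, uniform in $D$. It implies the guarantee of [1] and has the optimal exponential rate in $d$.
- We construct arrangements showing that neither the term $\varepsilon\log K$ nor this rate can be improved.

Section 2 states the guarantees, Section 3 discusses their sharpness, and Section 4 lists open problems. The theorems are proved in the appendices.

## 2 The first local minimum of the $\beta_2$ number

### 2.1 Choosing the neighborhood

Let $K\ge2$ and $1\le d<D$, and let $L_1,\dots,L_K$ be $d$-flats in $\mathbb R^D$. Let $\mu_i$ be Lebesgue measure on the tube $T(L_i,w)=\{x:\operatorname{dist}(x,L_i)<w\}$, and put $\mu=\sum_i\mu_i$. Fix $x^*\in L_1$ and write $B_r=B(x^*,r)$. The optimal radius is
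$$r_0=\operatorname{dist}\Big(x^*,\bigcup_{i\ge2}T(L_i,w)\Big),$$
and we assume that $w<r_0$. The $\beta_2$ number $\beta(r)$ is defined by
$$\beta^2(r)=\min_{d\text{-flats }F}\ \frac1{r^2\mu(B_r)}\int_{B_r}\operatorname{dist}^2(x,F)\,d\mu .$$
We use three measures of the noise level:
$$\varepsilon=\frac w{r_0},\qquad \sigma^2=\frac{D-d}{D-d+2}\,\varepsilon^2,\qquad \eta=(d+2)\sigma^2 .$$
Note that $\varepsilon^2/3\le\sigma^2\le\varepsilon^2$.

The function $\beta$ is continuous, constant on $(0,w]$ and strictly decreasing on $[w,r_0]$ [1, Theorem 1 and its proof]. The *first local minimum* $r_{\min}$ is the infimum of its local minimizers in $(w,\infty)$, and is $\infty$ if there are none. Thus $r_{\min}\ge r_0$, and $\beta$ decreases on $[w,r_{\min})$.

The main assertion of [1, Theorem 1] is the following. If
$$\varepsilon<0.02\quad\text{and}\quad \sigma^2<\begin{cases}(150\sqrt2\,K)^{-1},&d=1,\\ (6\cdot50^{d/2}K)^{-1},&d>1,\end{cases}\tag{1}$$
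then $\beta(r^*)>\beta(r_0)$ for some $r^*\in(r_0,1.09\,r_0)$. In particular $r_{\min}<1.09\,r_0$.

### 2.2 Theoretical justification

Our first theorem replaces the polynomial dependence on $K$ by a logarithmic one.

**Theorem 1.** *There are $c,C>0$, depending only on $D$, such that if $\varepsilon\log K\le c$, then*
$$r_{\min}\le r_0\big(1+C\varepsilon^{4/d}+C\varepsilon\log K\big).$$

Many tubes entering the ball together can outweigh the tube of $x^*$ and keep $\beta$ decreasing. The proof shows that the mass of the ball must then grow by a fixed factor whenever the radius grows by a fixed multiple of $w$. With $K$ tubes this can happen only $O(\log K)$ times.

The second theorem has explicit constants.

**Theorem 2.** *Assume that*
$$\varepsilon\le0.02\quad\text{and}\quad\eta\le\min\big(0.01,\ \tfrac12K^{-2/(d+2)}\big).\tag{2}$$
*Then $\beta(r^*)>\beta(r_0)$ for some $r^*\in(r_0,R]$, and hence $r_{\min}<R$, where*
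$$R=\frac{r_0+3w}{\sqrt{1-(10\eta)^{2/d}}}.\tag{3}$$
*Moreover, the fraction $\pi$ of $\mu(B_{r_{\min}})$ contributed by $\mu_2,\dots,\mu_K$ satisfies*
$$\pi\le1.02\,K^{2/(d+2)}\eta^{d/(d+2)}.$$
*The squared sines of the principal angles between $L_1$ and any best-fit flat of $B_{r_{\min}}$ sum to at most $1.03\,\eta/(1-\pi)$.*

### 2.3 Comparison with the earlier guarantee

Theorem 2 contains the assertion of [1]. Indeed, (1) gives $\eta<1/(70K)$, which implies (2). It also gives $(10\eta)^{2/d}\le0.016$ for $d\le2$, and
$$(10\eta)^{2/d}\le\tfrac1{50}\big(5(d+2)/6\big)^{2/d}\le0.052\qquad\text{for } d\ge3 .$$
Hence $R\le1.06\,r_0/\sqrt{0.948}<1.09\,r_0$.

For example, let $d=9$. With $K=10$, condition (1) requires $\sigma<2\cdot10^{-5}$. Theorem 2 gives the same conclusion for $\sigma\le10^{-3}$ and all $K\le10^{25}$. When $K\le2^d$, its bounds on purity and angles remain informative with $\varepsilon$ as large as a small constant times $d^{-1/2}$.

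## 3 Sharpness of the bounds

**Theorem 3.** *(a) Let $d\ge4$, $K\ge2$, $\varepsilon\le0.02$ and $\eta\le0.01$. Some arrangement with these parameters has*
$$r_{\min}\ge r_0\big(1-\sigma^{4/d}\big)^{-1/2}.$$

*(b) There are $c,C>0$, depending only on $D$, such that for all $1\le d<D$, $\varepsilon\le c$ and $K\ge\varepsilon^{-C}$, some arrangement has*
$$r_{\min}\ge r_0\big(1+\min(1,c\,\varepsilon\log K)\big).$$

In the range of Theorem 1, the worst case of $r_{\min}/r_0-1$ is therefore of order $\varepsilon^{4/d}+\varepsilon\log K$ whenever $d\ge5$ or $K\ge\varepsilon^{-C}$.

Define the *noise threshold* $\varepsilon_c(K,d,D)$ as the largest $\varepsilon_0\le1$ such that every arrangement with $\varepsilon<\varepsilon_0$ has $r_{\min}<1.09\,r_0$.

**Corollary 4.** *(i) There are $c,C>0$, depending only on $D$, with $c/\log K\le\varepsilon_c\le C/\log K$ for all $K\ge2$.*

*(ii) As $d\to\infty$, uniformly in $D>d$ and $2\le K\le2^{d^2/2}$,*
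$$\varepsilon_c^{4/d}\to1-1.09^{-2}=1/6.316\ldots$$

*Proof.* The lower bound in (i) follows from Theorem 1. The upper bound follows from Theorem 3(b) for large $K$, and from $\varepsilon_c\le1$ otherwise.

For (ii), put $\vartheta_*=1-1.09^{-2}<1/4$. Fix $\vartheta<\vartheta_*$ and let $\varepsilon\le\vartheta^{d/4}$. Since $K^{2/(d+2)}\le4^{d/2}$, for large $d$ condition (2) holds and $R<1.09\,r_0$. If instead $\vartheta_*<\vartheta<1$ and $\varepsilon=\vartheta^{d/4}$, then Theorem 3(a) gives $r_{\min}>1.09\,r_0$ for large $d$. ∎

## 4 Conclusions and future work

We have found the order of the noise threshold in $K$ and its exponential rate in $d$. Three questions remain. Theorem 1 is proved by a limiting argument, so the dependence of its constants on $D$ is not determined. For $d\le4$ and $K<\varepsilon^{-C}$ we have not determined the exact order of $r_{\min}/r_0-1$. Finally, like the theorem of [1], our results concern the continuous model, and the rule applied to a finite sample needs a separate analysis.

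## Appendix A. Preliminary estimates

We normalize $x^*=0$ and $r_0=1$, so that $w=\varepsilon$. In all proofs we may assume $\varepsilon\le0.02$ and $\eta\le0.01$. Put $n=D-d$, $p=d/2$ and $s=r^2$. Constants $c,C$, and those implicit in $\asymp$, depend only on $D$ unless subscripts indicate otherwise.

Write $L_i=a_i+V_i$, with $V_i$ linear and $a_i\perp V_i$. Let $P_i$ be the orthogonal projection onto $V_i$, and let $\rho_i=|a_i|$. We may assume that $\rho_2=\min_{i\ge2}\rho_i=1+\varepsilon$. Set
$$M_i=\mu_i(B_r),\qquad M=\sum_iM_i,\qquad M_o=M-M_1,$$
$$E_i(r,F)=\int_{B_r}\operatorname{dist}^2(x,F)\,d\mu_i,\qquad E(r)=\min_F\sum_iE_i(r,F).$$
Thus $\beta^2=E/(sM)$.

We write a $d$-flat as $F=\{x:Qx=b\}$, where $Q$ is an orthogonal projection of rank $n$ and $Qb=b$. Then $\operatorname{dist}(x,F)=|Qx-b|$. The sum of the squared sines of the principal angles between $F$ and $L_i$ is
$$\Theta_i=\operatorname{tr}(QP_i)=\|(I-Q)(I-P_i)\|_{\rm F}^2=\tfrac12\|I-Q-P_i\|_{\rm F}^2 .$$
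Consequently, for $a\perp V_i$,
$$|Qa|^2\ge(1-\Theta_i)|a|^2,\qquad(1-\Theta_i)|a|-|Qa-b|\le|b|\le|a|+|Qa-b|.\tag{4}$$

The $i$-th tube is the disjoint union of the *sheets* $a+V_i$, where $a=a_i+v$, $v\perp V_i$ and $|v|<\varepsilon$. A sheet meets $B_r$ in a $d$-ball with center $a$ and squared radius $t=(s-|a|^2)_+$. The mean of $\operatorname{dist}^2(\cdot,F)$ on this ball is
$$q=|Qa-b|^2+\frac{t}{d+2}\,\Theta_i.\tag{5}$$
Let $\mathbb E_v$ denote the uniform average over $v$, so that $\mathbb E_v|v|^2=\sigma^2$. Let $U\propto s^p$ be the volume of the product of a $d$-ball of radius $r$ and an $n$-ball of radius $\varepsilon$. Then
$$M_i=U\,\mathbb E_v(t/s)^p\le U,\qquad E_i(r,F)=U\,\mathbb E_v\big[(t/s)^pq\big].$$
For $r\ge1$ we have $M_1\ge(1-\max(p,1)\sigma^2)U\ge0.99\,U$.

Let $\zeta(r)$ be the mean of $|v|^2$ under the weight $(1-|v|^2/s)^p$. This weight decreases in $|v|$, and its ratio to the weight at a smaller radius increases in $|v|$. Hence $\zeta(1)\le\zeta(r)\le\sigma^2$ for $r\ge1$.

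The normalized restriction of $\mu_1$ to $B_r$ has mean zero and covariance $\frac{s-\zeta}{d+2}P_1+\frac\zeta n(I-P_1)$. Since $(d+3)\sigma^2\le0.02$,
$$\frac{E_1(r,F)}{M_1}\ge\zeta(r)+|b|^2+\frac{0.98\,s}{d+2}\,\Theta_1,\tag{6}$$
with equality for $F=L_1$. In particular $\beta^2(1)=\zeta(1)$.

We measure the spread of the other tubes by
$$N=\frac U{d+2}\sum_{i\ge2}\mathbb E_v\big[(t/s)^p\,t\big],\qquad\text{which satisfies}\qquad\frac{dN}{ds}=\frac{M_o}2 .$$
The radius $R$ of (3) obeys $R^2\le1.06^2(1+p/\log10)\le p+2$, because $(1-e^{-x})^{-1}\le1+1/x$. Hence $\sigma^2s\le\eta\le0.01$ for $r\le R$.

**Lemma 1.** *If $1\le r\le R$ and $\beta(r)\le\beta(1)$, then*
$$\min(N,M_1/2)\le\sigma^2\big[(s-1)M_1+sM_o\big].\tag{7}$$
*If in addition $N=M_1/2$, then $\sigma^2sM_o\ge0.49\,M_1$.*

*Proof.* As in [1], we estimate the first tube and the other tubes separately. Fix $F$. A sheet with $i\ge2$ has $|a|\ge1$ and $\tau:=t/(d+2)\le1/2$. By (4),
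$$\Theta_i\ge1-|Qa|^2\ge1-2|Qa-b|^2-2|b|^2 .$$
So (5) gives $q\ge\tau(1-2|b|^2)_+$. Together with (6),
$$\sum_iE_i(r,F)\ge\zeta(1)M_1+|b|^2M_1+(1-2|b|^2)_+N\ge\zeta(1)M_1+\min(N,M_1/2).$$
The hypothesis says that $E\le\zeta(1)sM$, and (7) follows. The last assertion uses $\sigma^2s\le0.01$. ∎

**Lemma 2.** *If $\beta\le\beta(1)$ on $[1,R]$, then $N=M_1/2$ at some point of $[1,R]$.*

*Proof.* Otherwise $N<M_1/2$ throughout, since $N(1)=0$. Put $R_1=R(1+2.5\varepsilon)/(1+3\varepsilon)$. On $[R_1,R]$, every sheet of the second tube has $t\ge s-(1+2\varepsilon)^2$. This gives $(t/s)^p\ge10\eta$ and $t\ge(s-1)/5$, so
$$N\ge2\sigma^2(s-1)U\ge10\sigma^3U .$$
Now (7) yields $N\le2\sigma^2sM_o=4\sigma^2s\,dN/ds$. Therefore
$$\frac{d\log(N/U)}{d\log s}\ge\frac1{4\sigma^2}-p\ge\frac{0.98}{4\sigma^2}.$$
We have $\log(R/R_1)\ge0.47\sigma$ and $N/U<1/2$. Integration over $[R_1,R]$ gives $0.23\le\sigma\log\big(1/(20\sigma^3)\big)$. The right side is less than $0.18$ for $\sigma\le0.02$, a contradiction. ∎

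## Appendix B. Proof of Theorem 1

Let $h_i=r-\rho_i+\varepsilon$, and let $g(u)=u^p\min(1,u)^{(n+1)/2}$ for $u>0$.

**Lemma 3.** *Let $1\le r\le2$ and $h_i>0$. Then $M_i\asymp\varepsilon^{n+p}g(h_i/\varepsilon)$, and the sheets with $t\ge h_i/3$ carry a fraction at least $c$ of $M_i$.*

*Consequently, if $1\le r\le r_1\le2$, $h_j(r)\ge\kappa\varepsilon/2>0$ and $\rho_i\ge\rho_j-X\varepsilon$, then*
$$\frac{M_i(r)}{M_j(r)}\le C_{\kappa,X}\,\frac{M_i(r_1)}{M_j(r_1)}.\tag{8}$$

*Proof.* Every sheet has $t\le4h_i$. If $h_i\ge3\varepsilon$, every sheet also has $t\ge h_i/3$. If $h_i<3\varepsilon$, write $a=(r-h_i+z)a_i/\rho_i+v'$, where $v'\perp a_i$ and $|v'|^2<z(2\varepsilon-z)$. Then $t>0$ requires $z<h_i$, while $z<h_i/3$ implies $t\ge h_i/3$. Each of these two conditions on $z$ defines a cap of the $\varepsilon$-ball with volume $\asymp\varepsilon^n(h_i/\varepsilon)^{(n+1)/2}$. This proves the first assertions.

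If $\rho_i\ge\rho_j$, then (8) follows from the log-concavity of $g$. Otherwise it follows because $g$ increases and $g(u+X)\le C_{\kappa,X}\,g(u)$ for $u\ge\kappa/2$. ∎

The next lemma is the main step. We set $M(r)=0$ for $r\le0$.

**Lemma 4.** *There is $\delta\in(0,1/2)$, depending only on $D$, with the following property. Suppose that $\varepsilon\le\delta$, that $1<r_1\le1+\delta$, that $\beta$ is nonincreasing on $[1,r_1]$, and that $M_o(r_1)\ge M_1(r_1)$. Then*
$$M(r_1)\ge(1+\delta)\,M(r_1-\varepsilon/\delta).$$

*Proof.* Suppose not. Take a sequence of counterexamples with $\delta\to0$ and $d$ fixed. The notation $o(\cdot)$ refers to this sequence. Put $A=1/\delta$. We show that most of the mass lies in nearly identical tubes, and that $\beta$ was too small when these tubes had just entered the ball. Note that $E\le r^2\sigma^2M$ on $[1,r_1]$.

*Step 1: most tubes nearly coincide.* Let $F=\{Qx=b\}$ be a best-fit flat at $r_1$, and put
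$$f=|b|,\qquad\pi_i=\frac{M_i(r_1)}{M(r_1)},\qquad\xi_i=|Qa_i-b|^2+(r_1-\rho_i)\Theta_i .$$
Let $\mathcal I=\{i:r_1-\rho_i\ge A\varepsilon/2\}$. For $i\in\mathcal I$, all sheets have $t=(1+o(1))(r_1^2-\rho_i^2)$ at $r_1$, uniformly. Also
$$\mathbb E_v|Qa-b|^2=|Qa_i-b|^2+\sigma^2(1-\Theta_i/n).$$
Since $\sigma^2=o(r_1-\rho_i)$, (5) gives
$$E_i(r_1,F)/M_i(r_1)\ge(1-o(1))\sigma^2+c\,\xi_i\qquad(i\in\mathcal I).$$

The tubes meeting $B_{r_1-A\varepsilon}$ have $r_1-\rho_i\ge(A-1)\varepsilon$. Their weights $\pi_i$ sum to $1-o(1)$, because the conclusion of the lemma fails. As $r_1\to1$, it follows that
$$\frac{E(r_1)}{M(r_1)}=(1+o(1))\sigma^2,\qquad\sum_{i\in\mathcal I}\pi_i\xi_i=o(\varepsilon^2).\tag{9}$$
The monotonicity of $\beta$ then gives
$$E(r)/M(r)\ge(1-o(1))\sigma^2\quad\text{uniformly on }[1,r_1].\tag{10}$$

By Markov's inequality there is a set $G$ with $\sum_{j\in G}\pi_j=1-o(1)$, on which $r_1-\rho_j\ge(A-1)\varepsilon$ and $\xi_j=o(\varepsilon^2)$ uniformly. Using (4),
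$$|Qa_j-b|=o(\varepsilon),\qquad\Theta_j=o(\varepsilon),\qquad\rho_j=f+o(\varepsilon)\qquad(j\in G).\tag{11}$$
As $\pi_1\le1/2$, the set $G$ contains an index $j\ge2$. Thus $1+\varepsilon-o(\varepsilon)\le f\le r_1-(A-2)\varepsilon$. For fixed $\kappa\in(0,1)$, the radius $r_\kappa=f-(1-\kappa)\varepsilon$ therefore eventually lies in $(1,r_1)$, and $h_j(r_\kappa)=(\kappa+o(1))\varepsilon$ on $G$. Write $M_G=\sum_{j\in G}M_j$.

*Step 2: $M_G/M\to1$ uniformly on $[r_\kappa,r_1]$.* Consider any $r$ in this interval with $M_G(r)\ge M(r)/2$. Let $F_r=\{Q_rx=b_r\}$ be a best-fit flat at $r$. By Lemma 3, the sheets of $G$ with $t\ge\kappa\varepsilon/6$ carry a fraction at least $c$ of $M(r)$. One of them, say $a+V_j$, must have $q\le C\varepsilon^2$ with respect to $F_r$. So
$$a\in B_r,\qquad|Q_ra-b_r|\le C\varepsilon,\qquad\operatorname{tr}(Q_rP_j)\le C_\kappa\varepsilon.\tag{12}$$
By (4), $|b_r|\ge f-C_\kappa\varepsilon$.

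Fix $X$ large in terms of $\kappa$. If $\rho_i<f-X\varepsilon$, then by (4) and (5) every sheet of the $i$-th tube has $q\ge X^2\varepsilon^2/4$ with respect to $F_r$. These tubes thus carry a fraction at most $C/X^2$ of $M(r)$. By (8), the other tubes outside $G$ carry a fraction at most $C_{\kappa,X}\sum_{i\notin G}\pi_i=o(1)$.

Since $X$ is arbitrary, $M_G/M=1-o(1)$ uniformly on the part of $[r_\kappa,r_1]$ where $M_G/M\ge1/2$. That part contains $r_1$, so by continuity it is eventually the whole interval.

*Step 3: a better flat at an earlier radius.* Fix $0<\kappa'<\kappa<1$, and put $r=r_\kappa$ and $r'=r_{\kappa'}$. Let $\tilde F=\{Qx=\tilde b\}$, where $\tilde b=(1-\varepsilon/f)b$. We split $\sum_iE_i(r,\tilde F)$ into three parts.

(a) *Tubes in $G$.* A sheet that meets $B_r$ has $|Qa-b|\le(1+o(1))\varepsilon$ and $\langle Qa-b,b/f\rangle\le r-f=-(1-\kappa)\varepsilon$. Hence
$$|Qa-\tilde b|^2=|Qa-b+\varepsilon b/f|^2\le(2\kappa+o(1))\varepsilon^2 .$$
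Also $t\le C\varepsilon$ and $\Theta_j=o(\varepsilon)$. This part is at most $(2\kappa+o(1))\varepsilon^2M(r)$.

(b) *Tubes outside $G$ with $\rho_i\ge f-3\varepsilon$.* Those that meet $B_r$ have $\rho_i\le f+\varepsilon$, so they belong to $\mathcal I$. Their sheets have $t\le C\varepsilon$, and hence $q\le C(\xi_i+\varepsilon^2)$ with respect to $\tilde F$. By (8) and (9), this part is at most
$$C_\kappa M(r)\sum_{i\in\mathcal I\setminus G}\pi_i(\xi_i+\varepsilon^2)=o(\varepsilon^2)M(r).$$

(c) *Tubes with $\rho_i<f-3\varepsilon$.* Their sheets have $r'-|a|\ge\varepsilon\ge r-r'$, so $t(r)\le4t(r')$. By (5), $E_i(r,\tilde F)\le4^{p+1}E_i(r',\tilde F)$.

We now compare $\tilde F$ with $F_{r'}$. Let $a$ be the point given by (12) at $r'$. It lies within $C\varepsilon$ of both flats. By (11) and (12), $\|Q-Q_{r'}\|\le C_{\kappa'}\sqrt\varepsilon$. For $x\in B_{r'}$, put $\Delta=\operatorname{dist}(x,\tilde F)$. Then
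$$|x-\tilde b|^2=|x|^2-|\tilde b|^2+2\langle\tilde b,\tilde b-Qx\rangle\le C(\varepsilon+\Delta).$$
Applying this also to $a$, we get $|x-a|^2\le C(\varepsilon+\Delta)$. Therefore
$$\Delta\le|Q(x-a)|+C\varepsilon\le\operatorname{dist}(x,F_{r'})+C\varepsilon+C_{\kappa'}\sqrt{\varepsilon(\varepsilon+\Delta)},$$
which gives $\Delta\le2\operatorname{dist}(x,F_{r'})+C_{\kappa'}\varepsilon$. By Step 2, this part is at most
$$CE(r')+C_{\kappa'}\varepsilon^2\big(M(r')-M_G(r')\big)\le(C+o(1))\varepsilon^2M(r'),$$
where $C$ does not depend on $\kappa$ or $\kappa'$. Step 2 and Lemma 3 also give, eventually, $M(r')\le C(\kappa'/\kappa)^{(D+1)/2}M(r)$.

Adding the three parts,
$$E(r)/M(r)\le\big(2\kappa+C(\kappa'/\kappa)^{(D+1)/2}+o(1)\big)\varepsilon^2 .$$
For $\kappa=1/20$ and small $\kappa'$, this is eventually below $\varepsilon^2/5$. That contradicts (10), since $\sigma^2\ge\varepsilon^2/3$. ∎

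We now prove Theorem 1. Since $K\ge2$, we may assume $\varepsilon\le\delta$. Put $\bar r=\min(r_{\min},1+\delta)$, so that $\beta$ is nonincreasing on $[1,\bar r]$.

Suppose that $\bar r>R$. By Lemmas 1 and 2, $M_o\ge M_1$ at some point of $[1,R]$. The ratio $M_o/M_1$ is nondecreasing, because $t/(s-1)$ is nondecreasing when $|a|\ge1$ and decreasing when $|a|<1$. So Lemma 4 applies to every $r_1\in[R,\bar r]$. With $m=\lfloor\delta(\bar r-R)/\varepsilon\rfloor$,
$$(1+\delta)^m\le\frac{M(\bar r)}{M(R)}\le\frac{K\,U(\bar r)}{0.99\,U(R)}\le CK .$$
Hence $\bar r\le R+C\varepsilon\log K$, which also holds trivially if $\bar r\le R$.

As $R-1\le C(\varepsilon+\varepsilon^{4/d})$, we obtain $\bar r-1\le C(\varepsilon^{4/d}+\varepsilon\log K)$. If $\varepsilon\log K$ is small enough, this is less than $\delta$, and so $\bar r=r_{\min}$. ∎

## Appendix C. Proof of Theorem 2

Put $\phi=M_o/M_1$. Hölder's inequality over the sheets gives $M_o^{p+1}\le KU\big((d+2)N/s\big)^p$, so
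$$\phi^{p+1}\le1.02\,K\Big(\frac{(d+2)N}{sM_1}\Big)^p.\tag{13}$$
Suppose that $1\le r\le R$, $\beta(r)\le\beta(1)$ and $N=M_1/2$. Then Lemma 1, (13) and (2) give
$$0.49^{p+1}\le(\sigma^2s\phi)^{p+1}\le2.04\,K(\eta/2)^{p+1}\le2.04\cdot4^{-(p+1)} .$$
This is false, since $1.96^{3/2}>2.04$. By Lemma 2, $\beta(r^*)>\beta(1)$ for some $r^*\in(1,R]$.

The same contradiction shows that $N<M_1/2$ on $[1,r_{\min}]$. At $r_{\min}$, therefore, (7) gives $N\le\sigma^2s(1+\phi)M_1$. Now (13) yields
$$\pi^{p+1}\le\phi^{p+1}(1+\phi)^{-p}\le1.02\,K\eta^p .$$
Finally, (6) and $E\le\sigma^2sM$ give $0.98\,\Theta_1M_1\le\eta M$ for any best-fit flat. This is the bound on the angles. ∎

## Appendix D. Proof of Theorem 3

Let $L_1=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_d)$ and $V=\operatorname{span}(\mathbf e_2,\dots,\mathbf e_{d+1})$. The subscript $W$ refers to the coordinates $d+2,\dots,D$, of which there may be none. For $z\ge0$ let
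$$T_z=T\big((1+z+\varepsilon)\mathbf e_1+V,\ \varepsilon\big),$$
a tube at distance $1+z$ from the origin. It suffices to use at most $K$ flats, since more can be placed far away. All measures below are invariant under sign changes of $x_2,\dots,x_D$. Their means in $B_r$ thus lie on the first axis, and their covariances are diagonal.

### D.1 Part (a)

Take the tubes $T(L_1,\varepsilon)$ and $T_0$. Put $u=1/s$, and consider the range $1-\sigma^{4/d}\le u\le1$, where $(1-u)^p\le\sigma^2$. By (5), $\sum_iE_i(r,L_1)/(sU)$ equals
$$\Gamma(u)=u\,\mathbb E_v\big[|v|^2(1-u|v|^2)^p\big]+\frac{\mathbb E_v(1-u|a|^2)_+^{p+1}}{d+2}+u\,\mathbb E_v\big[|v_W|^2(1-u|a|^2)_+^p\big],$$
where $a=a_2+v$ and $1\le|a|\le1.04$. Differentiating each term,
$$\Gamma'(u)\ge\sigma^2(1-2p\varepsilon^2)-0.55(1-u)^p-p\sigma^2(1-u)^{p-1}\ge(0.97-0.55-0.11)\sigma^2>0 .$$
Here we used $p(1-u)^{p-1}\le p^{1/p}(p\sigma^2)^{1-1/p}\le0.11$, which holds since $p\ge2$ and $p\sigma^2\le0.005$.

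The ratio $M/U$ is nondecreasing in $r$. So $\sum_iE_i(r,L_1)/(sM)$ is strictly decreasing in $r$, and it is at most $\sigma^2$. The variances of $x_{d+1},\dots,x_D$ are thus at most $\sigma^2s$. Since $M_2\le\sigma^2U$, those of $x_1,\dots,x_d$ are at least $0.9s/(d+2)>\sigma^2s$. Hence $L_1$ is the best-fit flat, and $\beta$ is strictly decreasing throughout the range. ∎

### D.2 Part (b)

We use exponentially many parallel tubes, together with a small and shrinking proportion of rotated copies. Once the first tube is outweighed, the rotated copies supply most of the fitting error, so $\beta$ decreases with their proportion. We analyze a continuous family first and then discretize it.

Let $\gamma=1/(4d)$ and $\cos\theta=1-\gamma$, so that $\sin^2\theta\ge4d\gamma^2$. Let $\mathcal O$ consist of the $2d$ rotations by $\pm\theta$ in the planes $(\mathbf e_1,\mathbf e_j)$, $2\le j\le d+1$. With $\lambda=\Lambda/\varepsilon$, define
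$$\nu_k=\int_0^1e^{kz}\,\mathrm{Leb}|_{T_z}\,dz,\qquad\nu=\nu_\lambda+\frac{\varepsilon^2}{200d}\sum_{O\in\mathcal O}O_\#\big(\nu_{\lambda-C_0}+\nu_{3\lambda/4}\big),\qquad\bar\mu=\mu_1+J\nu .$$
Here $O_\#$ denotes the image under $O$, and $J=\varepsilon^{-11}h_0^{-D-1}$ with $h_0=\varepsilon^{2D+20}$. We choose $C_0$ large, then $\Lambda$ large, and then $\varepsilon$ small, all in terms of $D$. The constants $c,C$ in Steps 1–4 do not depend on $\Lambda$.

Let $h=r-1\in(0,1]$, and let primes denote derivatives in $r$. A sphere meets the boundary of a tube in a set of zero area, so the integrals below are continuously differentiable. Put $\omega=1+\lambda e^{-\lambda h/4}$. We write $Y=O_*(\chi)$ if $|Y|\le C\chi$ and $|Y'|\le C\chi\omega$. This notation respects sums and products.

*Step 1: one exponential family.* Let $3\lambda/4\le k\le\lambda$. Use the coordinates $u=x-r\mathbf e_1$ and the depth $y=h-z\in[0,h]$. Then $T_z\cap B_r$ becomes
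$$\Omega(y,r)=T\big((\varepsilon-y)\mathbf e_1+V,\varepsilon\big)\cap B(-r\mathbf e_1,r).$$
This set increases with $r$ and with $\varepsilon$. On it,
$$|u_1|\le y,\qquad|u|^2\le4y,\qquad|u_W|^2\le2\varepsilon y.\tag{14}$$

Let $I(y,r)$ be its volume and let $\ell=\partial_y\log I$. Each sheet meeting the ball has $t\le4y$ and $\partial_yt\ge2$, so $\ell\ge1/(4y)$. The volume is homogeneous of degree $D$ in $(y,r,\varepsilon)$ and nondecreasing in each variable. Hence
$$\frac1{4y}\le\ell\le\frac Dy,\qquad0\le\partial_rI\le DI.\tag{15}$$
The volumes of parallel sections of a convex set form a log-concave function, by the Brunn–Minkowski inequality [12]. Since $\{(u,y):u\in\Omega(y,r)\}$ is convex, $\ell$ is nonincreasing in $y$.

We have $m_k:=\nu_k(B_r)=e^{kh}Z_k$, where $Z_k=\int_0^he^{-ky}I\,dy$. Let $\mathbb E_k$ denote expectation when $y$ has density $\psi_k=e^{-ky}I/Z_k$ on $[0,h]$ and $u$ is uniform on $\Omega(y,r)$. With $y_0=\min(h,1/\lambda)$, (15) gives
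$$Z_k\asymp y_0I(y_0,r),\qquad\psi_k(y)\le Cy_0^{-1}(1+\lambda y)^De^{-ky}.\tag{16}$$

Suppose that a polynomial $S(u)$ satisfies $|S|\le y^j$ on the sets $\Omega(y,r)$, where $j\in\{1,2\}$. Then $|\mathbb E_kS|\le\mathbb E_ky^j\le C\lambda^{-j}$. Differentiating the upper limit $h$ and the domain $\Omega$, and using (15) and (16),
$$|(\mathbb E_kS)'|\le Ch^j\psi_k(h)+C\,\mathbb E_ky^j\le C\lambda^{-j}\omega .$$
By (14), for every coordinate $i$,
$$\mathbb E_ku_1,\ \mathbb E_ku_i^2=O_*(\lambda^{-1}),\qquad\mathbb E_ku_1^2=O_*(\lambda^{-2}),\qquad\mathbb E_k|u_W|^2=O_*(\varepsilon/\lambda).\tag{17}$$

Next we compare growth rates. Integration by parts gives $\mathbb E_k\ell=k+\psi_k(h)$, so $0\le(\log m_k)'-\mathbb E_k\ell\le D$. By (15) and (16),
$$(\log m_k)'\asymp\lambda+1/h.\tag{18}$$
We claim that $c\le\partial_k\mathbb E_k\ell\le1$. The upper bound holds because $\psi_k(h)$ decreases in $k$. For the lower bound put $\bar y=\mathbb E_ky$. Then
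$$\partial_k\mathbb E_k\ell=\mathbb E_k\big[(\bar y-y)(\ell(y)-\ell(\bar y))\big].$$
The integrand is nonnegative, and by (15) it is at least $D/2$ when $y\le\bar y/(8D)$. The event $y\le\min(2\bar y,h)$ has probability at least $1/2$, and $\psi_k(y/(16D))\ge(16D)^{-D}\psi_k(y)$ by (15). So the event $y\le\bar y/(8D)$ has probability at least $\frac12(16D)^{-D-1}$. This proves the claim.

Choose $C_0$ so large that $-(\log(m_k/m_\lambda))'\asymp\lambda-k$ whenever $\lambda-k\ge C_0$. By (16), $m_k/m_\lambda\asymp e^{-(\lambda-k)h}$. Hence each rotated family carries a fraction $O_*(\varepsilon^2)$ of $\nu(B_r)$, and their total fraction $\varphi$ satisfies
$$c\varepsilon^2\le\varphi\le0.02\,\varepsilon^2,\qquad\varphi'\le-c\varepsilon^2\omega.\tag{19}$$

*Step 2: the moments of $\nu$.* Under the normalized restriction of $\nu$ to $B_r$, let $\bar x$ be the mean of $x_1$ and let $\tau_j$ be the variance of $x_j$. Put $\tau_W=\sum_{j\ge d+2}\tau_j$. A rotation in the plane $(\mathbf e_1,\mathbf e_j)$ gives
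$$x_1-r=-\gamma r+u_1\cos\theta\mp u_j\sin\theta,\qquad x_j=\pm(r+u_1)\sin\theta+u_j\cos\theta .$$
Terms odd in $u_j$ have mean zero. For small $\varepsilon$ we have $\varepsilon^2\le1/\lambda$, so (14), (17) and (19) give
$$\bar x-r=O_*(1/\lambda),\qquad\tau_1=\varphi\gamma^2r^2+O_*(\varepsilon^2/\Lambda),\qquad\tau_W=O_*(\varepsilon^2/\Lambda),$$
$$\tau_{d+1}=O_*(1/\lambda),\qquad3\varphi\gamma^2r^2\le\tau_{d+1}\le4h+4\varphi .$$
The lower bound on $\tau_{d+1}$ comes from the two rotations in the plane $(\mathbf e_1,\mathbf e_{d+1})$, which carry the fraction $\varphi/d$. In particular $\bar x$, $\tau_{d+1}$ and $\tau_W$ have derivatives bounded by $C$. For large $\Lambda$, (19) yields
$$\Big(\frac{\tau_1+\tau_W}{r^2}\Big)'\le-c\varepsilon^2,\qquad\tau_{d+1}-\tau_1\ge c\varepsilon^2,\qquad\tau_{d+1}+\tau_W\le4h+0.1\,\varepsilon^2.\tag{20}$$

*Step 3: adding the first tube.* Let $\alpha=M_1/\bar\mu(B_r)$. Since $(\log M_1)'\le C$, (18) gives
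$$\alpha'\le-c\,\alpha(1-\alpha)(\lambda+1/h).\tag{21}$$
By Lemma 3, $I(y,r)\ge cy^D$ for $y\le\varepsilon$. Our choice of $J$ thus ensures that $\bar\mu(B_r)\ge\varepsilon^{-10}$ for $h\ge h_0$.

Let $v_j$ and $o_j$ be the variances of $x_j$ in $B_r$ under $\bar\mu$ and $\mu_1$, and define $v_W$ and $o_W$ by summation. Then
$$v_1=\alpha o_1+(1-\alpha)\tau_1+\alpha(1-\alpha)\bar x^2,\qquad v_j=\alpha o_j+(1-\alpha)\tau_j\quad(j\ge2).$$
Put $\Phi_1=(v_{d+1}+v_W)/r^2$ and $\Phi_2=(v_1+v_W)/r^2$. We establish three facts.

(i) *If $\alpha\ge\varepsilon^3$, then $\Phi_1'\le-c\varepsilon^2$.* In this case $h<h_0$, and
$$\Phi_1=\big[\alpha\zeta+(1-\alpha)(\tau_{d+1}+\tau_W)\big]/r^2 .$$
The weight defining $\zeta$ is $1+O(\varepsilon^2)$ and has derivative $O(\varepsilon^2)$. So $\zeta=\sigma^2+O(\varepsilon^4)$ and $\zeta'=O(\varepsilon^4)$. By (20), $\zeta-\tau_{d+1}-\tau_W\ge\varepsilon^2/5$. Then (21) gives
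$$\Phi_1'\le-c\alpha\varepsilon^2-(1-\alpha)(c\varepsilon^5/h_0-C)\le-c\varepsilon^2 .$$

(ii) *If $\alpha\le\varepsilon$, then $\Phi_2'\le-c\varepsilon^2$.* The coefficient of $\alpha'$ in $\Phi_2'$ is
$$\big[o_1+o_W+(1-2\alpha)\bar x^2-\tau_1-\tau_W\big]/r^2\ge c .$$
By (20) and (21), $\Phi_2'\le-c\lambda\alpha+C\alpha-c\varepsilon^2\le-c\varepsilon^2$.

(iii) *If $\alpha<\varepsilon^3$, then $\Phi_1\ge\Phi_2+c\varepsilon^2$. If $\alpha>\varepsilon$, then $\Phi_2\ge\Phi_1+c\varepsilon^2$.* The first statement follows from (20). In the second case $h<h_0$, so $v_{d+1}\le\varepsilon^2$, while $v_1\ge\alpha o_1\ge c\varepsilon$.

*Step 4: finitely many tubes.* The measure $J\nu$ consists of $2d+1$ families of parallel tubes, each with a positive intensity in $z$. In each family, place one tube at every $z\in[0,1]$ where the integral of the intensity over $[0,z]$ is an integer. This includes $z=0$, so $r_0=1$. Let $\mu$ be the sum of $\mu_1$ and the Lebesgue measures on these tubes.

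Within a family, the tubes containing a given point correspond to an interval of values of $z$. Hence the densities of $\mu$ and $\bar\mu$ differ by at most $C$. In $B_r$ they differ only on $2d+1$ caps of height $h$, whose volumes are $O(h^{3/2})$ and whose spherical areas are $O(h^{1/2})$. Passing from $\bar\mu$ to $\mu$ thus changes the integral over $B_r$ of a monomial of degree at most two by $O(h^{3/2})$, and its derivative by $O(h^{1/2})$.

We have $h^{1/2}/\bar\mu(B_r)\le C\varepsilon^{10}$. For $h\ge h_0$ this follows from Step 3, and for $h<h_0$ from $M_1\ge c\varepsilon^n$. By (18) and the quotient rule, $\Phi_1$, $\Phi_2$ and their derivatives change by at most $C\lambda\varepsilon^{10}\le\varepsilon^3$. By (i)–(iii), under $\mu$ and at every $r\in(1,2]$, each $\Phi_i$ that attains $\min(\Phi_1,\Phi_2)$ has a negative derivative.

It remains to check that $\beta^2=\min(\Phi_1,\Phi_2)$, where all variances now refer to $\mu$. By symmetry, $v_j\ge v_{d+1}$ for $2\le j\le d$. For $j\ge d+2$ we have $v_{d+1}\ge v_j$, because $\int_{B_r}(x_{d+1}^2-x_j^2)\,d\mu_i\ge0$ for every tube:

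- For the first tube the integral vanishes.
- For a tube rotated in the plane $(\mathbf e_1,\mathbf e_{d+1})$, the mean of $x_{d+1}^2$ is at least $\sin^2\theta\ge\varepsilon^2$.
- For any other tube, exchanging $x_{d+1}$ and $x_j$ preserves $B_r$ and maps the part of the tube where $|x_j|>|x_{d+1}|$ into the tube.

So the $n$ smallest eigenvalues of the covariance sum to $\min(v_1,v_{d+1})+v_W$, as required. Therefore $\beta$ is strictly decreasing on $[1,2]$.

Finally, let $H\le1$ and delete the tubes with $z>H$. This does not change $\beta$ on $[1,1+H]$, so $r_{\min}\ge1+H$. The number of remaining tubes is at most
$$1+(2d+1)(1+Je^{\lambda H})\le\varepsilon^{-C_1}e^{\Lambda H/\varepsilon},$$
with $C_1$ depending only on $D$. If $K\ge\varepsilon^{-2C_1}$, we may take $H=\min\big(1,\varepsilon\log K/(2\Lambda)\big)$. ∎
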